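# Lagrange Stabilization of Pendulum-like Networks with Cell Walls: Necessity and Sufficiency of the Pseudo-H∞ Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-H∞ condition is a known sufficient condition for Lagrange stability of pendulum-like systems with one angle. This paper shows that it is exact for a class of systems with many angles. These are networks of identical linear agents whose coupled, time-varying nonlinearities satisfy sector bounds about every point of a *wall*, a set that cuts the space of angles into bounded cells.

The condition makes every such network Lagrange stable. If it fails for an agent with $m$ nonlinear channels, then under a spectral and minimality assumption, any enlargement of the sector bounds admits a network of $4m+9$ agents with an unbounded solution.

For regular plants without imaginary-axis zeros, the pseudo-H∞ control problem is solved for any number of unstable poles by an inertia formula. For regular plants with a hidden mode at the origin, this gives necessary and sufficient Riccati conditions for a local linear controller to Lagrange stabilize all such networks while tolerating a small unstructured perturbation. For agents with one scalar channel and a pole at the origin, the same condition also gives convergence under analytic periodic potential couplings with a matching curvature bound, and no wall is needed.

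## I. Introduction

Models of phase-locked loops, synchronous machines and coupled oscillators are periodic in their angles. The first global question about such a model is whether an angle can run away, or whether the system is Lagrange stable. The invariant cone method of Leonov and Noldus [2], [3] gives a sufficient condition on a line $\operatorname{Re}s=-\lambda$ which has exactly one pole to its right. Ouyang, Petersen and Ugrinovskii [1] used a version of this condition for several nonlinearities, and developed pseudo-H∞ control in order to enforce it by feedback.

Their theory has three limitations. The closed loop has a single zero eigenvalue, and so only one angle. The nonlinearities are scalar and decoupled. Finally, neither the frequency condition nor the Riccati conditions used to achieve it are shown to be necessary, so an unsuccessful design says nothing about the plant. Coupled nonlinearities and necessary Riccati conditions are both left open in [1].

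This paper addresses the three limitations together. We consider $N$ identical agents, each carrying an angle, with nonlinearities that couple all the agents. With one angle, the sector bounds hold about a set of points which cuts the line into bounded intervals. With $N$ angles, we require them about a set which cuts $\mathbb R^N$ into bounded cells. Remark 3.1 shows that this requirement cannot be dropped.

The main result, Theorem 3.1, is that the frequency condition of [1] gives the exact critical sector bound for this class, under a spectral and minimality assumption on the agent. Thus the quadratic cone, the constant rate $\lambda$ and the constant multipliers lose nothing, although the nonlinearities are memoryless. Theorem 4.1 solves the regular pseudo-H∞ problem. Theorem 5.1 combines these results into necessary and sufficient conditions for the nonlinear stabilization problem itself.

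Efimov and Schiffer [4] gave sufficient conditions for boundedness with several angles in terms of sign-indefinite functions. Shifted frequency conditions also underlie Smith's convergence theorem [5] and dominance theory [6], [7], for which LMI-based designs appear in [8]. To our knowledge, none of this literature proves such a condition to be necessary for boundedness.

Several tools used here come from earlier work:

- The separation argument producing signals with several frequencies follows the losslessness proofs for scaled small-gain tests [9], [10].
- Replicating a system to make a test exact was used for absolute stability in [11].
- Theorem 4.1 is a Riccati counterpart of the Nehari–Takagi and four-block distance problems [12], [13]. Its proof adapts the LMI methods of [14], [15].

The main new step is to turn a failure of the frequency condition at every rate into a motion that crosses a wall.

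Section II formulates the problem. Section III gives the stability criterion, Section IV treats pseudo-H∞ control, and Section V treats controller synthesis. Section VI considers potential couplings, Section VII gives examples, and Section VIII concludes. The proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm. A matrix has *index* $k$ if it has no imaginary-axis eigenvalues and has $k$ eigenvalues with positive real part. Index one is called pseudo-Hurwitz in [1]. For $\tau=(\tau_1,\dots,\tau_m)$, we write $M_\tau=\operatorname{diag}[\tau_1I,\dots,\tau_mI]$, with block sizes given by the context.

## II. Problem Formulation

### A. Pendulum-like Networks

An *agent* is a linear system with $m$ channels, each of which may be vector valued:
$$\dot x=Fx+\sum_{i=1}^mL_iw_i,\qquad z_i=H_ix,\qquad x\in\mathbb R^n. \tag{1}$$
We assume that each $H_i\neq0$ and that $Fd=0$ for a given $d\ne0$. Let $c_i=H_id$. Let $L$ and $H$ collect the blocks $L_i$ and $H_i$, and let $G(s)=H(sI-F)^{-1}L$.

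The states of $N$ copies of (1) form the columns of $X\in\mathbb R^{n\times N}$. The copies are coupled by
$$\dot X=FX+\sum_{i=1}^mL_iW_i,\qquad W_i=\phi_i(t,H_iX), \tag{2}$$
where $\phi_i$ is continuous, and locally Lipschitz in its second argument.

**Definition 2.1.** A closed set $\mathcal W\subset\mathbb R^N$ is a *wall* if every connected component of its complement is bounded. These components are called *cells*. Given $\mu_1,\dots,\mu_m>0$, the system (2) is a *$\mu$-network* if, for some wall $\mathcal W$,
$$\|\phi_i(t,Z)\|\le\mu_i\|Z-c_ie^T\|\qquad\text{for all } i,\ t,\ Z \text{ and all } e\in\mathcal W. \tag{3}$$
It is *pendulum-like* if there is a full-rank lattice $\Lambda\subset\mathbb R^N$ such that $\mathcal W+\Lambda=\mathcal W$ and $\phi_i(t,Z+c_il^T)=\phi_i(t,Z)$ for all $l\in\Lambda$. It is *Lagrange stable* if every solution is bounded in forward time.

The systems of [1] are included by taking $N=1$ and $\mathcal W=\mathbb Z$. Indeed, the rationality condition of [1] allows $d$ to be scaled so that each $c_i$ is a period of $\phi_i$.

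### B. The Lagrange Stabilization Problem

The agents to be designed consist of a plant and a local controller:
$$\dot x_p=Ax_p+B_1w+B_2u,\qquad z=C_1x_p+D_{12}u,\qquad y=C_2x_p+D_{21}w, \tag{4}$$
$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c. \tag{5}$$
Here $w$ and $z$ are partitioned into $m$ channels. The closed-loop matrices are
$$F=\begin{bmatrix}A&B_2C_c\\B_cC_2&A_c\end{bmatrix},\qquad L=\begin{bmatrix}B_1\\B_cD_{21}\end{bmatrix},\qquad H=\begin{bmatrix}C_1&D_{12}C_c\end{bmatrix}. \tag{6}$$

**Assumption 2.1 (Regularity).** $E_1=D_{12}^TD_{12}>0$ and $E_2=D_{21}D_{21}^T>0$.

**Assumption 2.2.** No block row of $C_1$ is zero. The origin is an unobservable mode of $(A,C_2)$ or an uncontrollable mode of $(A,B_2)$.

These are the two cases studied in [1]. In each of them, $F$ is singular for every controller.

**Problem 1 (Robust Lagrange Stabilization).** Given $\mu$, find a controller (5) with the following property for some null vector $d\neq0$ of $F$ and some $\epsilon>0$. When the agent (6) is given an extra channel with $L_0=H_0=I$ and sector bound $\mu_0=\epsilon$, every $(\mu_0,\mu)$-network is Lagrange stable.

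The extra channel represents an arbitrarily small modelling error. It excludes designs that rely on the exact cancellation of a mode.

## III. An Exact Lagrange Stability Criterion

**Definition 3.1.** The agent (1) satisfies the *pseudo-H∞ condition* $(\mathrm C_\mu)$ if there are $\lambda>0$ and $\tau_1,\dots,\tau_m>0$ such that $F+\lambda I$ has index one and
$$G(j\omega-\lambda)^*M_\tau G(j\omega-\lambda)<M_\mu^{-1}M_\tau M_\mu^{-1}\qquad\text{for all }\omega\in\mathbb R. \tag{7}$$

This is the hypothesis of the Lagrange stability criterion in [1]. Our converse uses the following assumption.

**Assumption 3.1.** Zero is a simple eigenvalue of $F$, and the other eigenvalues have negative real parts. Let $\psi^TF=0$, $\psi^Td=1$ and $\mathcal J=\{i:c_i\ne0,\ \psi^TL_i\ne0\}$. The realization $(F,L_{\mathcal J},H_{\mathcal J})$ formed from the channels in $\mathcal J$ is minimal.

The channels in $\mathcal J$ are those that both see and drive the angle. If all channels do so, the last requirement is ordinary minimality.

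**Theorem 3.1.**

1. If $(\mathrm C_\mu)$ holds, then every $\mu$-network, of any size and with any wall, is Lagrange stable.
2. Suppose Assumption 3.1 holds and $(\mathrm C_\mu)$ fails. Then for every $\rho>1$ there is a pendulum-like $\rho\mu$-network of $N=4m+9$ agents with a solution satisfying
$$X(t+T)=X(t)+d\ell^T$$
for some $T>0$ and some nonzero $\ell\in\Lambda$. Each $\phi_i$ can be taken $T$-periodic in $t$ and globally Lipschitz in $Z$ with constant $\rho\mu_i$.

Under Assumption 3.1, it follows that
$$\sup\{\rho:\text{all }\rho\mu\text{-networks are Lagrange stable}\}=\sup\{\rho:(\mathrm C_{\rho\mu})\text{ holds}\}.$$
The number of agents needed in part 2 does not depend on their order $n$.

**Remark 3.1.** The cells must be bounded. Suppose Assumption 3.1 holds and the complement of a closed set $\mathcal W$ has an unbounded component. Then for every $\mu$, some nonlinearities satisfying (3) produce an unbounded solution; see the end of Appendix B. In particular, for $N\ge2$, sector bounds about a lattice of equilibria never suffice.

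**Remark 3.2.** The wall in part 2 is constructed together with the nonlinearities. For a prescribed wall, or for $N=1$, the condition $(\mathrm C_\mu)$ need not be necessary; see Section VII.

## IV. Pseudo-H∞ Control

The *pseudo-H∞ problem of index $k$* for (4) is to find a controller (5) such that $F$ has index $k$ and $G(j\omega)^*G(j\omega)<I$ for all $\omega$. Index zero is standard H∞ control, and index one is the problem of [1]. Define
$$\begin{aligned}
A_1&=A-B_2E_1^{-1}D_{12}^TC_1,& A_2&=(A-B_1D_{21}^TE_2^{-1}C_2)^T,\\
Q_1&=C_1^T(I-D_{12}E_1^{-1}D_{12}^T)C_1,& Q_2&=B_1(I-D_{21}^TE_2^{-1}D_{21})B_1^T,\\
\Theta_1&=B_1B_1^T-B_2E_1^{-1}B_2^T,& \Theta_2&=C_1^TC_1-C_2^TE_2^{-1}C_2,
\end{aligned}$$
and let $\mathrm{Ric}_r(R)=A_rR+RA_r^T+RQ_rR+\Theta_r$ for $r=1,2$.

**Assumption 4.1.** Neither pair $(A_r,Q_r)$ has an unobservable mode on the imaginary axis.

This is the usual exclusion of invariant zeros on the axis. Let $\mathcal V_r$ be the largest $A_r$-invariant subspace of $\ker Q_r$ on which $A_r$ is Hurwitz. Let the columns of $U_r$ be an orthonormal basis of $\mathcal V_r^\perp$. Write $\bar A_r=U_r^TA_rU_r$, and define $\bar Q_r$ and $\bar\Theta_r$ in the same way. Consider
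$$\bar A_rR+R\bar A_r^T+R\bar Q_rR+\bar\Theta_r=0,\qquad r=1,2. \tag{8}$$
A symmetric solution $R_r^+$ is *anti-stabilizing* if $-(\bar A_r+R_r^+\bar Q_r)$ is Hurwitz. It is unique if it exists. Empty matrices are allowed.

**Theorem 4.1.** Suppose Assumptions 2.1 and 4.1 hold. The pseudo-H∞ problem of index $k$ is solvable if and only if both equations (8) have anti-stabilizing solutions and $k\ge\kappa$, where $\kappa$ is the number of nonpositive eigenvalues of
$$\Omega=\begin{bmatrix}R_1^+&U_1^TU_2\\U_2^TU_1&R_2^+\end{bmatrix}. \tag{9}$$
The index $\kappa$ is attained by the controller (16), which has the order of the plant.

**Remark 4.1.** No stabilizability or detectability is assumed. If the usual H∞ Riccati equations have nonsingular stabilizing solutions $X_\infty$ and $Y_\infty$, then one can take $U_1=U_2=I$, $R_1^+=X_\infty^{-1}$ and $R_2^+=Y_\infty^{-1}$. The output feedback theorems of [1] require one of $X_\infty,Y_\infty$ to be positive definite. Section VII shows that index one can be attainable when neither is.

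## V. Output Feedback Lagrange Stabilizing Controller Synthesis

For $\lambda>0$ and positive $\tau$, let $\mathcal P(\lambda,\tau)$ be the plant obtained from (4) as follows: replace $A$ by $A+\lambda I$, multiply $B_1$ and $D_{21}$ on the right by $M_\mu M_\tau^{-1/2}$, and multiply $C_1$ and $D_{12}$ on the left by $M_\tau^{1/2}$.

**Theorem 5.1.** Suppose Assumptions 2.1 and 2.2 hold. A controller (5) solves Problem 1 if and only if the agent (6) satisfies $(\mathrm C_\mu)$. Such a controller exists if and only if, for some $\lambda>0$ and positive $\tau$, the plant $\mathcal P(\lambda,\tau)$ has the following properties:

I. Assumption 4.1 holds, and both equations (8) have anti-stabilizing solutions.

II. The matrix (9) has exactly one nonpositive eigenvalue.

In this case, a solution is the controller (16) for $\mathcal P(\lambda,\tau)$, with $\lambda I$ subtracted from $A_c$.

## VI. Networks with Potential Couplings

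Sinusoidal couplings do not usually vanish on a wall. For these, a potential can take the place of the wall. We identify the row vector $Z=HX$ with a point of $\mathbb R^N$.

**Theorem 6.1.** Suppose the agent has one channel, $G$ is scalar and has a pole at the origin, and $(\mathrm C_\mu)$ holds. Let $V:\mathbb R^N\to\mathbb R$ be real analytic and periodic under a full-rank lattice, with $-\mu I\le\nabla^2V\le\mu I$. Then every solution of (2) with $\phi(Z)=-\nabla V(Z)$ converges to an equilibrium.

This applies to $V=-\sum_{p<q}a_{pq}\cos(z_p-z_q)$ on any graph with nonnegative weights whose Laplacian eigenvalues are at most $\mu$.

The proof shows that $(\mathrm C_\mu)$ implies an inequality of Popov–Yakubovich type. The use of such inequalities to prove convergence is classical [2]. The point here is that no separate test is needed after a pseudo-H∞ design.

## VII. Illustrative Examples

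### A. The Effect of Having Several Angles

Let $F=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}$, $L=H=I$ and $d=[1\ \ 1]^T$, with two scalar channels and $\mu_1=\mu_2=\mu$. Assumption 3.1 holds.

The eigenvalues of $G(s)$ are $1/s$ and $1/(s+2)$. Hence (7) at $\omega=0$ requires $\mu<\min(\lambda,2-\lambda)$. Conversely, $\lambda=\tau_1=\tau_2=1$ works for every $\mu<1$. So $(\mathrm C_\mu)$ holds exactly when $\mu<1$.

For $N=1$, the system is cooperative. Each solution stays between two equilibria $de$ with $e\in\mathcal W$, whatever the value of $\mu$. In contrast, Theorem 3.1 gives, for every $\mu>1$, a network of 17 agents with an unbounded solution.

### B. An Exact Limit of Performance

Consider the plant
$$\dot x_1=u+w,\qquad \dot x_2=-x_2+w,\qquad z=x_1-u,\qquad y=w-2x_2.$$
The angle $x_1$ is unobservable. Every closed loop has the eigenvalues $0$ and $-1$, so only $0<\lambda<1$ is relevant. Since $m=1$, we can take $\tau=1$.

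Put $\beta=2\lambda+1$. Then $Q_1=Q_2=0$, $U_1=[1\ \ 0]^T$ and $U_2=I$. Solving (8) gives
$$\Omega=\begin{bmatrix}\frac{1-\mu^2}{\beta+1}&1&0\\[2pt]1&-\frac1{2\lambda}&\frac1{\lambda\beta}\\[2pt]0&\frac1{\lambda\beta}&\frac4{\beta+1}\left(\frac1{\mu^2}-\frac1{\lambda\beta}\right)\end{bmatrix}.$$
The middle entry is negative, so $\kappa=1$ exactly when its Schur complement
$$\begin{bmatrix}\frac{\beta^2-\mu^2}{\beta+1}&\frac2\beta\\[2pt]\frac2\beta&\frac{4(\beta^2-\mu^2)}{(\beta+1)\mu^2\beta^2}\end{bmatrix}$$
is positive definite. This means $\mu^2+(\beta+1)\mu<\beta^2$. As $1<\beta<3$, Problem 1 is solvable if and only if
$$\mu<\sqrt{13}-2\approx1.606.$$

For $\mu>1$, both $R_1^+$ and $R_2^+$ have a negative eigenvalue, and the theorems of [1] do not apply. For $\mu\ge\sqrt{13}-2$, no controller (5) of any order solves the problem.

## VIII. Conclusions and Future Research

For networks with walls, the pseudo-H∞ condition guarantees Lagrange stability with any number of angles. Under Assumption 3.1 it gives the exact critical sector bound. Under Assumptions 2.1 and 2.2, robust Lagrange stabilizability is equivalent to the existence of parameters for which two Riccati equations pass an inertia test.

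The search over $(\lambda,\tau)$ has not been made convex. It also remains open whether the converse holds with fewer agents, or with time-invariant nonlinearities.

## Appendix

We use three standard facts.

**(F1)** *Strict KYP lemma* [16]. Suppose $\mathsf A$ has no imaginary-axis eigenvalues, and let $\mathcal F(x,w)$ be a real quadratic form. Its Hermitian extension is negative at $x=(j\omega I-\mathsf A)^{-1}\mathsf Bw$ for all $w\ne0$ and all $\omega\in\mathbb R\cup\{\infty\}$ if and only if $2x^TP(\mathsf Ax+\mathsf Bw)+\mathcal F(x,w)$ is negative definite for some $P=P^T$.

**(F2)** *Inertia theorem* [17]. If $\mathsf A^TP+P\mathsf A<0$, then $P$ is nonsingular and the index of $\mathsf A$ equals the number of negative eigenvalues of $P$.

**(F3)** *Filter Riccati equation* [18]. If $Q\ge0$, $\Theta>0$ and $(\mathsf A,Q)$ is detectable, then $\mathsf AZ+Z\mathsf A^T-ZQZ+\Theta=0$ has a solution $Z>0$ with $\mathsf A-ZQ$ Hurwitz.

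### A. Proof of Theorem 3.1, Part 1

By (3), the nonlinearities grow at most linearly, so solutions exist for all $t\ge0$. By (F1), there are $P=P^T$ and $\epsilon>0$ with
$$2x^TP\big((F+\lambda I)x+Lw\big)+\sum_i\tau_i\big(|H_ix|^2-\mu_i^{-2}|w_i|^2\big)\le-\epsilon|x|^2. \tag{10}$$
Taking $w=0$ and using (F2) shows that $P$ is nonsingular with one negative eigenvalue. Taking also $x=d$ gives $d^TPd<0$. Scale (10) so that $d^TPd=-1$. Then $P$ is positive definite on $\{x:d^TPx=0\}$.

Write $X=d\theta^T+Y$ with $\theta=-X^TPd$. Then $d^TPY=0$, so $y=(\operatorname{tr}Y^TPY)^{1/2}$ is a norm of $Y$. For $e\in\mathcal W$, let
$$V_e=\operatorname{tr}\big[(X-de^T)^TP(X-de^T)\big]=y^2-|\theta-e|^2.$$
Apply (10) to each column of $X-de^T$, sum, and use (3). This gives $\dot V_e+2\lambda V_e\le-\epsilon_1y^2$, with $\epsilon_1>0$ independent of $e$.

Now integrate and take the supremum over $e$. The function $h=y^2-\operatorname{dist}(\theta,\mathcal W)^2$ satisfies
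$$e^{2\lambda t}h(t)+\epsilon_1\int_{t_0}^te^{2\lambda s}y(s)^2\,ds\le e^{2\lambda t_0}h(t_0),\qquad t\ge t_0. \tag{11}$$

Suppose $h(t_0)<0$ for some $t_0$. Then $y<\operatorname{dist}(\theta,\mathcal W)$ at all later times. Thus $\theta$ stays in one cell, and both $\theta$ and $Y$ are bounded.

Otherwise, $\operatorname{dist}(\theta,\mathcal W)\le y$ at all times. By (11) and the Cauchy–Schwarz inequality, $y$ is integrable. Using (3) at a point $e\in\mathcal W$ nearest to $\theta$ gives $\|\dot X\|\le C\|X-de^T\|\le C'y$. Hence $X$ converges. $\square$

### B. Proof of Theorem 3.1, Part 2

Put $\nu_i=\rho\mu_i$. If $n=1$, then $(\mathrm C_\mu)$ holds for large $\lambda$, so $n\ge2$. Let $s_*$ be a nonzero eigenvalue of $F$ with the largest real part, and write $\operatorname{Re}s_*=-\alpha$. Let $Fv=s_*v$ with $v\neq0$. Note that $\psi^Tv=0$.

We first find exponential motions at every rate in $[-\alpha,0]$ that satisfy the sector bounds about the origin. Passing slowly through them converts the zero mode into the mode $s_*$, after which the network reaches the origin with no input. This unforced motion is then used to cross a wall.

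A *mode* is a complex triple $(s,x,w)$ with $sx=Fx+Lw$. A *packet of rate $\sigma$* is a finite list of modes with $\operatorname{Re}s=\sigma$. For a packet, define
$$q_i=\sum_{\text{modes}}\big(|w_i|^2-\nu_i^2|H_ix|^2\big).$$
The packet is *strict* if $q_i<0$ for all $i$. It is *admissible* if, for each $i$, either $q_i<0$ or $w_i=0$ in all its modes.

**Lemma B.1.** For each $\sigma\in(-\alpha,0)$, there is a strict packet of rate $\sigma$ with at most $m$ modes. Each of the modes $(0,d,0)$ and $(s_*,v,0)$ can be completed to a strict packet by two arbitrarily small modes.

*Proof.* We first show that an admissible packet with $q_k<0$ for some $k\in\mathcal J$ becomes strict when two arbitrarily small modes are added.

Choose a real $u_k$ with $\psi^TL_ku_k=1$. For $i\in\mathcal J$, the function $H_i(sI-F)^{-1}L_ku_k$ has residue $c_i\ne0$ at the origin. So all these functions are finite and nonzero at a generic point $s$ of the line $\operatorname{Re}s=\sigma$. Add the mode at such a point whose only input is a small multiple of $u_k$ in channel $k$. This makes $q_i<0$ for all $i\in\mathcal J$.

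Next, $(F,L_{\mathcal J})$ is controllable and $H_i\ne0$. Hence $H_i(sI-F)^{-1}L_{\mathcal J}w_{\mathcal J}\ne0$ for all $i$, for generic $w_{\mathcal J}$ and generic $s$ on the line. Adding a sufficiently small multiple of this mode makes the packet strict.

By observability, $H_{\mathcal J}d\ne0$ and $H_{\mathcal J}v\ne0$. This proves the second assertion.

Now fix $\sigma\in(-\alpha,0)$, so that $F-\sigma I$ has index one. Let $\mathcal K\subset\mathbb R^m$ be the convex hull of the vectors
$$\big(|z_i|^2-\mu_i^{-2}|w_i|^2\big)_{i=1}^m,\qquad z=G(\sigma+j\omega)w,\quad|w|=1,\quad\omega\in\mathbb R\cup\{\infty\}.$$
This set is compact. If it missed the closed positive orthant, separation would give $\tau\ge0$ with $\tau^Tg<0$ for all $g\in\mathcal K$. After a small perturbation all $\tau_i$ would be positive, and $(\mathrm C_\mu)$ would hold with $\lambda=-\sigma$.

Therefore some finite convex combination of these vectors is nonnegative. The terms with $\omega=\infty$ are nonpositive and nonzero. They can be dropped, and at least one term remains. We obtain a packet with a nonzero input such that $\sum|w_i|^2\le\mu_i^2\sum|H_ix|^2$ for all $i$.

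Since $\nu_i>\mu_i$, this packet is admissible. One of its modes has $x\ne0$, and hence $Lw\ne0$. By observability, $H_{\mathcal J}(sI-F)^{-1}Lw$ is not identically zero. Move the point $s$ of this mode slightly along the line, keeping $w$ fixed. This preserves admissibility and gives $q_k<0$ for some $k\in\mathcal J$.

The packet can now be made strict. By Carathéodory's theorem for cones in $\mathbb R^m$, at most $m$ of its modes, suitably rescaled, give the same numbers $q_i$. $\square$

Controllability of $(F,L_{\mathcal J})$ also gives the following *joining property*, with a constant $M$ independent of $e$ and $\epsilon$. Any two states within distance $\epsilon$ of $de^T$ can be joined in unit time by a continuous input that uses only the channels in $\mathcal J$ and vanishes at both ends, with $\|W\|\le M\epsilon$ and $\|X-de^T\|\le M\epsilon$ throughout.

**Lemma B.2.** Let $N_0=4m+8$. There are a unit vector $a\in\mathbb R^{N_0}$, a number $r>0$ and a solution of $\dot X=FX+LW$ on an interval $[0,T_1]$ with the following properties. The input is continuous and vanishes at both ends, $X(0)=da^T$, and $\psi^TX(T_1)=0$. Moreover, for all $i$ and $t$,
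$$W_i(t)=0\qquad\text{or}\qquad\|W_i(t)\|+r\le\nu_i\|H_iX(t)\|. \tag{12}$$

*Proof.* Complete $(0,d,0)$ and $(s_*,v,0)$ to strict packets using modes of size at most $\epsilon$. The choice of $\epsilon$ is made in Steps 3 and 4, whose constants do not depend on the other choices.

*Step 1: A chain of packets.* By controllability, $[F-sI\ \ L]$ has full row rank for every $s$. Its Smith form gives real polynomial matrices $\mathcal N$ and $\mathcal M$ such that the modes at $s$ are exactly $(s,\mathcal N(s)\zeta,\mathcal M(s)\zeta)$. For any smooth function $\xi$, the pair $x=\mathcal N(d/dt)\xi$, $w=\mathcal M(d/dt)\xi$ solves (1).

Describe a packet by its rate and by the data $(\omega_l,\zeta_l)$ of its modes, where $\omega_l=\operatorname{Im}s_l$. With these data fixed, a strict packet remains strict on an open interval of rates. These intervals cover the connected set $[-\alpha,0]$. So there is a finite chain of packets $p=0,\dots,p_*$ whose consecutive intervals $I_p$ overlap. We take its first and last members to be the two packets chosen above. Each packet has at most $m+2$ modes.

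Choose smooth functions $\sigma$ and $a_p$ on $[0,1]$ such that:

- $\sum_pa_p^2=1$, and $\sigma\in I_p$ on the support of $a_p$;
- $a_p$ and $a_{p'}$ have disjoint supports when $|p-p'|\ge2$;
- $(\sigma,a_0)=(0,1)$ near $0$, and $(\sigma,a_{p_*})=(-\alpha,1)$ near $1$.

To obtain them, alternately move $\sigma$ within $I_p$, and transfer the weight from $a_p$ to $a_{p+1}$ while $\sigma$ rests in $I_p\cap I_{p+1}$.

*Step 2: Slow passage along the chain.* For $0\le t\le1/\eta$, set
$$E(t)=\exp\int_0^t\sigma(\eta t')\,dt',\qquad\xi_{pl}(t)=a_p(\eta t)E(t)e^{j\omega_{pl}t}\zeta_{pl}.$$
The corresponding state is $Ee^{j\omega_{pl}t}\big(a_p\mathcal N(\sigma+j\omega_{pl})\zeta_{pl}+O(\eta)\big)$, uniformly in $t$. The input has the same form with $\mathcal M$ in place of $\mathcal N$.

Place the real and imaginary parts of each such solution in two columns of $X$ and $W$. Packets with even $p$ share one set of $2(m+2)$ columns, and packets with odd $p$ share another. Then
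$$\|W_i\|^2-\nu_i^2\|H_iX\|^2=E^2\Big(\sum_pa_p^2\,q_i^{(p)}(\sigma)+O(\eta)\Big).$$
By compactness, the sum is bounded above by a negative constant. So for small $\eta$, we have $\|W_i\|<\nu_i\|H_iX\|$ for all $i$ throughout. Near both ends, the motion consists of exact modes.

At each end, extend the input by a linear ramp to zero over a time less than one, and extend $X$ by the differential equation. If the ramps are short enough, the strict inequalities persist by continuity.

*Step 3: The beginning.* The initial state is now $da^T+O(\epsilon)$, where $a$ is the coordinate vector of the column carrying $d$. Reach this state from $da^T$ by the joining property. For small $\epsilon$, the strict inequality holds in the channels of $\mathcal J$, since $c_i\ne0$ there. The other inputs are zero.

*Step 4: The end.* Let $t_2$ be the present final time, and let $E_*=E(1/\eta)$. Two columns carry the unforced mode $s_*$ and are annihilated by $\psi^T$. The remaining columns are $O(\epsilon E_*)$.

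Choose $k\in\mathcal J$ with $H_kv\ne0$. For one more unit of time, apply only the input
$$W_k(t)=-b(t-t_2)\,u_k\,\psi^TX(t_2).$$
Here $\psi^TL_ku_k=1$, and $b$ is a fixed continuous function on $[0,1]$ with integral one and zero end values. This brings $\psi^TX$ to zero. The two columns above remain unforced, so $\|H_kX\|\ge E_*e^{-2\alpha}|H_kv|$, whereas $\|W_k\|=O(\epsilon E_*)$. The strict inequality therefore holds in channel $k$ for small $\epsilon$.

The whole motion consists of finitely many compact time intervals. On each of them, every channel either has zero input or satisfies the strict inequality. This gives $r$. Finally, shift time so that the motion starts at zero. $\square$

*Construction of the wall.* Append a zero column to the motion of Lemma B.2, so that $N=N_0+1$. Let $f$ be the last coordinate vector of $\mathbb R^N$. Call $\mathbb Rf$ the *axis*, and call the last coordinate the *height*. For any motion, define
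$$\mathcal U_i(t)=\{e\in\mathbb R^N:\ \nu_i\|H_iX(t)-c_ie^T\|<\|W_i(t)\|\}.$$
These are the points that the wall must avoid.

For $t\in[0,T_1]$, (12) shows that $\mathcal U_i(t)$ is empty if $c_i=0$. The other sets $\mathcal U_i(t)$ are uniformly bounded. If $e'$ is on the axis, then $\|H_iX-c_ie'^T\|\ge\|H_iX\|$, because the last column of $X$ is zero. Hence (12) gives $\nu_i|c_i|\,|e-e'|>r$ for all $e\in\mathcal U_i(t)$.

There is therefore a compact set $K$, disjoint from the axis, which contains $a$ and all these sets. Choose $R$ such that $|e|<R$ on $K$. Let $\Lambda=4R\,\mathbb Z^N$ and $\ell=4Rf$. Let $\gamma$ be the polygonal path with vertices $0$, $2Rf$, $a+2Rf$, $a+\ell$, and put
$$\Xi=\gamma\cup(K+\ell).$$

The $\Lambda$-translates of $\Xi$ are pairwise disjoint. Indeed, the first $N_0$ coordinates on $\Xi$ have modulus less than $R$, and the heights lie in $[0,5R)$. So it suffices to compare $\Xi$ and $\Xi+\ell$ at heights in $[4R,5R)$. At these heights, $\Xi$ lies in $K+\ell$ and misses the axis, while $\Xi+\ell$ lies on the axis.

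By compactness, $\Xi$ has a bounded open neighborhood $O$ whose $\Lambda$-translates are pairwise disjoint. Then
$$\mathcal W=\mathbb R^N\setminus(O+\Lambda)$$
is a $\Lambda$-invariant wall which avoids both $K$ and $\gamma$.

*Construction of the solution.* After time $T_1$, set $W=0$. Since $\psi^TX(T_1)=0$, the state tends to zero. Once it is small enough, use the joining property to bring it to zero. Then move through the states $de_k^T$, where the $e_k$ are closely spaced points of $\gamma$ from $0$ to $a+\ell$.

Only the channels in $\mathcal J$ are used in these steps, and $c_i\ne0$ for them. If the steps have size at most $\epsilon$, the sets $\mathcal U_i(t)$ lie within a distance $C\epsilon$ of $\gamma$. For small $\epsilon$, they lie in $O$.

At the final time $T$, we have $X(T)=X(0)+d\ell^T$. Extend $W$ with period $T$. Then $X(t+T)=X(t)+d\ell^T$, and no set $\mathcal U_i(t)$ meets $\mathcal W$.

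*Construction of the nonlinearities.* Define
$$\phi_i(t,Z)=\frac{W_i(t)}{\|W_i(t)\|}\max\Big\{0,\ \|W_i(t)\|-\nu_i\min_{l\in\Lambda}\|Z-H_iX(t)-c_il^T\|\Big\}, \tag{13}$$
with $\phi_i=0$ when $W_i(t)=0$. This function is continuous, $T$-periodic in $t$, $\nu_i$-Lipschitz in $Z$, and invariant under $Z\mapsto Z+c_il^T$. It equals $W_i(t)$ at $Z=H_iX(t)$, so $X$ solves (2).

If $e\in\mathcal W$, then $e-l\notin\mathcal U_i(t)$ for every $l\in\Lambda$, so $\phi_i(t,c_ie^T)=0$. The Lipschitz bound now gives (3) with $\nu_i$ in place of $\mu_i$. $\square$

*Proof of Remark 3.1.* An unbounded component is open and connected, so it contains an unbounded polygonal path. Follow this path using the joining property. On each segment, take steps so small that the sets $\mathcal U_i(t)$ avoid $\mathcal W$. Then use (13) with $\Lambda=\{0\}$, or with any lattice that preserves $\mathcal W$. $\square$

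### C. Proof of Theorem 4.1

In the following lemma, the subscript $r$ is omitted from $\mathrm{Ric}$, $\mathcal V$, $U$, $R^+$ and the barred matrices.

**Lemma C.1.** If $\mathrm{Ric}(R)<0$ for a symmetric $R$, then $R^+$ exists and $U^TRU<R^+$. Conversely, suppose $R^+$ exists. Then there are $Z_s>0$ and $Z>0$ such that, in the coordinates $\mathcal V\oplus\mathcal V^\perp$,
$$R=\operatorname{diag}[\,tZ_s,\ R^+-\delta Z\,] \tag{14}$$
satisfies $\mathrm{Ric}(R)<0$ for every small $\delta>0$ and all sufficiently large $t$, depending on $\delta$.

*Proof.* In these coordinates, $A_r=\begin{bmatrix}A_s&*\\0&\bar A\end{bmatrix}$ with $A_s$ Hurwitz, and $Q_r=\operatorname{diag}[0,\bar Q]$. Hence $U^T\mathrm{Ric}(R)U$ is the left side of (8) evaluated at $\bar R=U^TRU$.

Suppose this matrix equals $-\Delta<0$, and put $A_0=\bar A+\bar R\bar Q$. By Assumption 4.1 and the definition of $\mathcal V$, all unobservable modes of $(\bar A,\bar Q)$ have positive real part. So $(-A_0,\bar Q)$ is detectable. By (F3), there is $Z_0>0$ such that
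$$A_0Z_0+Z_0A_0^T+Z_0\bar QZ_0=\Delta$$
and $-(A_0+Z_0\bar Q)$ is Hurwitz. Thus $R^+=\bar R+Z_0$.

For the converse, put $A_+=\bar A+R^+\bar Q$. Define $Z>0$ and $Z_s>0$ by $A_+Z+ZA_+^T=I$ and $A_sZ_s+Z_sA_s^T=-I$. For the matrix (14), the lower right block of $\mathrm{Ric}(R)$ is $-\delta I+\delta^2Z\bar QZ$, which is negative definite for small $\delta$. The parameter $t$ enters only through the term $-tI$ in the upper left block. So $\mathrm{Ric}(R)<0$ for large $t$. $\square$

By (F1) and (F2), a controller solves the problem of index $k$ if and only if
$$F^TP+PF+PLL^TP+H^TH<0 \tag{15}$$
for some nonsingular $P=P^T$ with $k$ negative eigenvalues. Define
$$\begin{aligned}
\Phi_1(R,K)&=AR+RA^T+B_2K+K^TB_2^T+B_1B_1^T+(C_1R+D_{12}K)^T(C_1R+D_{12}K),\\
\Phi_2(S,J)&=A^TS+SA+JC_2+C_2^TJ^T+C_1^TC_1+(SB_1+JD_{21})(SB_1+JD_{21})^T.
\end{aligned}$$
Let $K_R=-E_1^{-1}(B_2^T+D_{12}^TC_1R)$ and $J_S=-(C_2^T+SB_1D_{21}^T)E_2^{-1}$. Completing squares gives
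$$\Phi_1=\mathrm{Ric}_1(R)+(K-K_R)^TE_1(K-K_R),\qquad\Phi_2=\mathrm{Ric}_2(S)+(J-J_S)E_2(J-J_S)^T.$$
We write $\Gamma=\begin{bmatrix}R&I\\I&S\end{bmatrix}$.

*Necessity.* Suppose (15) holds. Let $S$ and $R$ be the upper left blocks of $P$ and $P^{-1}$, respectively. The upper left block of (15) is $\Phi_2(S,P_{12}B_c)$. After congruence by $P^{-1}$, the upper left block is $\Phi_1(R,C_c(P^{-1})_{21})$. Hence $\mathrm{Ric}_1(R)<0$ and $\mathrm{Ric}_2(S)<0$.

By Lemma C.1, both anti-stabilizing solutions exist, and $\Omega>\hat U^T\Gamma\hat U$ with $\hat U=\operatorname{diag}[U_1,U_2]$. Also, $\Gamma=\mathsf T^TP\mathsf T$, where $\mathsf T=[P^{-1}\mathsf E\ \ \mathsf E]$ and $\mathsf E=[I\ \ 0]^T$. So $\hat U^T\Gamma\hat U$ has at most $k$ negative eigenvalues. It is negative definite on every subspace on which $\Omega\le0$. Therefore $\kappa\le k$.

*Sufficiency.* Choose $R$ and $S$ of the form (14), for $r=1$ and $r=2$ respectively. Then $\hat U^T\Gamma\hat U$ equals $\Omega$ minus $\delta$ times a fixed positive definite matrix. For small $\delta$, it is nonsingular with exactly $\kappa$ negative eigenvalues. By a Schur complement, the same is true of $\Gamma$ for large $t$. In particular, $I-SR$ is invertible. Set
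$$\begin{aligned}
C_c&=K_R,\qquad B_c=(I-SR)^{-1}J_S,\\
A_c&=-(I-SR)^{-1}\big[A^T+SAR+J_SC_2R+SB_2K_R\\
&\qquad\qquad+(SB_1+J_SD_{21})B_1^T+C_1^T(C_1R+D_{12}K_R)\big].
\end{aligned} \tag{16}$$

Let
$$\Pi_1=\begin{bmatrix}R&I\\I&0\end{bmatrix},\qquad\Pi_2=\begin{bmatrix}I&S\\0&I-RS\end{bmatrix},\qquad P=\Pi_2\Pi_1^{-1}.$$
Then $\Pi_1^TP\Pi_1=\Gamma$, so $P$ is symmetric and nonsingular with $\kappa$ negative eigenvalues. Apply the congruence by $\Pi_1$ to the left side of (15). The diagonal blocks become $\mathrm{Ric}_1(R)$ and $\mathrm{Ric}_2(S)$, and the off-diagonal blocks vanish by the choice of $A_c$. So (15) holds.

For $k>\kappa$, append $k-\kappa$ decoupled unstable states to the controller. $\square$

### D. Proof of Theorem 5.1

Suppose first that (6) satisfies $(\mathrm C_\mu)$. Give the extra channel the multiplier $\tau_0=\epsilon$. The resolvent of $F$ is bounded on the line $\operatorname{Re}s=-\lambda$, and (7) holds uniformly there. So for $x=(sI-F)^{-1}(Lw+w_0)$ on this line, and $\epsilon\le1$,
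$$\sum_{i=0}^m\tau_i\big(|H_ix|^2-\mu_i^{-2}|w_i|^2\big)\le-(\delta-C\epsilon)|w|^2-(\epsilon^{-1}-C)|w_0|^2,$$
with $\delta,C>0$ independent of $\epsilon$. For small $\epsilon$, the augmented agent therefore satisfies the pseudo-H∞ condition. By part 1 of Theorem 3.1, the controller solves Problem 1.

Conversely, suppose the controller solves Problem 1. Take $N=1$, $\mathcal W=\mathbb Z$ and $\phi_i=0$ for $i\ge1$. Let $\phi_0$ be $\epsilon$ times the orthogonal projection onto $d^\perp$. Then (3) holds. Modulo $\mathbb Rd$, the system matrix is $\bar F+\epsilon I$, where $\bar F$ is the map induced by $F$. Boundedness forces $\bar F$ to be Hurwitz. The augmented agent therefore satisfies Assumption 3.1, because $0\in\mathcal J$ and $(F,I,I)$ is minimal.

Suppose $(\mathrm C_\mu)$ fails for (6). Setting $w_0=0$ shows that the condition also fails for the augmented agent, whatever the value of $\mu_0$. Apply part 2 of Theorem 3.1 with $\mu_0=\epsilon/4$ and $1<\rho\le2$. In the resulting network, replace $\phi_i$ by $\phi_i/\rho$ for $i\ge1$, and replace $\phi_0$ by
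$$\phi_0(t,X)+(1-\rho^{-1})\sum_{i=1}^mL_i\phi_i(t,H_iX).$$
The differential equation is unchanged, so it still has an unbounded solution. The sector bounds are now $\mu_i$ for $i\ge1$, and at most $\epsilon/2+(\rho-1)\sum_i\mu_i\|L_i\|\|H_i\|$ for $i=0$. For $\rho$ close to one, this contradicts the property required in Problem 1. The first assertion follows.

Next, $(\mathrm C_\mu)$ holds with parameters $(\lambda,\tau)$ exactly when $(A_c+\lambda I,B_c,C_c)$ solves the pseudo-H∞ problem of index one for $\mathcal P(\lambda,\tau)$. By Theorem 4.1, Conditions I and II are therefore sufficient.

For necessity, fix a controller satisfying $(\mathrm C_\mu)$, and fix its $\tau$. The set of valid $\lambda$ is open. Changing $\lambda$ only shifts the unobservable modes in Assumption 4.1, so that assumption fails for at most finitely many $\lambda$. Choose a valid $\lambda$ for which it holds. Theorem 4.1 then gives Condition I and $\kappa\le1$.

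By Assumption 2.2, every closed loop for $\mathcal P(\lambda,\tau)$ has the eigenvalue $\lambda>0$. Hence $\kappa\neq0$, which gives Condition II. $\square$

### E. Proof of Theorem 6.1

By rescaling time, $L$ and $V$, we may assume that $2\lambda=\mu=1$. Replacing $(L,V)$ by $(-L,-V)$ if necessary, we may also assume that the residue $g_0$ of $G$ at the origin is positive.

*Step 1: An inequality on the imaginary axis.* Put $K(s)=sG(s)$ and $g(s)=K(s)/(s+1)$. The function $g$ is analytic in $\operatorname{Re}s\ge-\tfrac12$ and vanishes at infinity. On the boundary line, $|g|=|G|<1$. Hence $|g|<1$ throughout, and $g(0)=g_0\in(0,1)$. By the maximum principle, the real rational function
$$h(s)=\frac{s+1}{s}\cdot\frac{g(s)-g_0}{1-g_0g(s)}$$
also has modulus less than one in this half-plane.

The Schwarz–Pick inequality at the points $\pm j\omega$ reads
$$\frac{|h-\bar h|}{|1-h^2|}\le\frac{2|\omega|}{|1+2j\omega|},\qquad h=h(j\omega).$$
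Equivalently, $|\operatorname{Im}h|\le|\omega|(1-|h|^2)$. Put $p=j\omega h$ and $Q=\omega^2-|p|^2$. Then $|\operatorname{Re}p|\le Q$ and $|\operatorname{Im}p|\le|\omega|$.

At $s=j\omega$, we have $K=(1+s)\big(g_0(1+s)+p\big)/(1+s+g_0p)$. Expanding gives
$$\begin{aligned}
\frac{|1+s+g_0p|^2}{1-g_0}\big(\operatorname{Re}K+\omega^2-|K|^2\big)
&=(Q+\operatorname{Re}p)\big(1-g_0+(1+g_0)\omega^2\big)\\
&\quad+g_0\big(1+Q+2\omega^2-2\omega\operatorname{Im}p\big).
\end{aligned}$$
The right side is at least $g_0$. Therefore
$$\operatorname{Re}K(j\omega)+\omega^2-|K(j\omega)|^2>0\qquad\text{for all }\omega\in\mathbb R. \tag{17}$$

*Step 2: A Lyapunov function.* By $(\mathrm C_\mu)$, zero is a simple eigenvalue of $F$, and the other eigenvalues are stable. Let $\xi$ be the component of $x$ in the stable subspace of $F$. Then $\dot x=F\xi+Lw$ and $\dot z=H\dot x$.

Regard $(\xi,w)$ as the state of a stable system with input $\dot w+w$. In the frequency domain, the form $w\dot z+\dot w^2-\dot z^2$ corresponds to the left side of (17) divided by $1+\omega^2$. This is positive, and tends to one at infinity. By (F1), there are a quadratic form $\mathcal Q$ and $\delta>0$ with
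$$\frac d{dt}\mathcal Q(\xi,w)\le w\dot z+\dot w^2-\dot z^2-\delta(|\xi|^2+w^2).$$

In the network, $\sum w\dot z=-\frac d{dt}V(Z)$, where sums run over the agents. The Hessian bound gives $\sum\dot w^2\le\sum\dot z^2$. With $\mathcal E=V(Z)+\sum\mathcal Q$ and $r^2=\sum(|\xi|^2+w^2)$, we obtain
$$\dot{\mathcal E}\le-\delta r^2.$$

*Step 3: Convergence.* Both $V$ and $\nabla V$ are bounded. Hence so are $\xi$, $w$, their derivatives and $\mathcal E$. It follows that $r\to0$, that $\mathcal E$ decreases to a limit $\mathcal E_\infty$, and that $V(Z)\to\mathcal E_\infty$.

Apply the Łojasiewicz gradient inequality [19] on the compact torus. It gives $\vartheta\in[\tfrac12,1)$ such that $|V-\mathcal E_\infty|^\vartheta\le C|\nabla V|$ wherever $V$ is close to $\mathcal E_\infty$. Since $|\mathcal E-V|\le Cr^2$, we obtain $(\mathcal E-\mathcal E_\infty)^\vartheta\le C'r$ for large $t$. Thus, for large $t$ and while $\mathcal E>\mathcal E_\infty$,
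$$-\frac d{dt}(\mathcal E-\mathcal E_\infty)^{1-\vartheta}\ge\frac{(1-\vartheta)\delta}{C'}\,r.$$
If $\mathcal E$ reaches $\mathcal E_\infty$, then $r=0$ from that time on. In either case, $r$ is integrable. As $\|\dot X\|\le Cr$, the solution converges, and its limit is an equilibrium. $\square$
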